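# Estimation of a concave support boundary of unknown sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of the upper boundary of the support of a density on $\mathbb R^{d+1}$. The boundary is bounded and concave, and need not be smooth. Close to it the density behaves like the depth raised to an unknown Lipschitz exponent $\alpha(x)>-1$, up to a remainder with a known bound. For each such density and each interior point we give an explicit rate, determined by the cheapest cap that can be cut from the support, and show that it is a local lower bound. A two-stage correction of the Data Envelopment Analysis (DEA) estimator gives confidence intervals with uniform coverage. They attain the bound up to a constant if $\alpha$ is constant or if the boundary is strictly concave of finite order at the point. A refinement attains it up to a power of $\log n$ in all cases. The DEA estimator itself attains the bound when an effective exponent $\alpha^*$ is below 1, and misses it by a power of $n$ when $\alpha^*>1$. On a flat part of the boundary, $\alpha^*$ can be determined by distant points.

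*AMS subject classification.* Primary 62G05; secondary 62G15, 62G32.

*Key words.* Concavity, Confidence interval, Data envelopment analysis, Endpoint estimation, Frontier function, Local minimax rate, Pickands' estimator.

## 1 Introduction

A production frontier gives the largest output $g(x)$ that can be obtained from inputs $x\in\mathbb R^d$. It is the upper boundary of the support of the observed pairs $(X_i,Y_i)$, and economic theory often makes it concave. The standard estimator is then the upper boundary of the convex hull of the data, the DEA estimator. Its theory was developed by Kneip, Park and Simar (1998), Gijbels, Mammen, Park and Simar (1999), Kneip, Simar and Wilson (2008) and Park, Jeong and Simar (2010). These papers assume a smooth frontier and a density that stays positive up to it.

If nearly efficient firms are rare, the density vanishes at the frontier, say like the depth to a power $\alpha$. Härdle, Park and Tsybakov (1995) found minimax rates under such a first-order condition. See also Hall and Van Keilegom (2009), and Jirak, Meister and Reiss (2014), who adapt to unknown smoothness and sharpness. Under a second-order condition and for $\alpha>1$, extrapolation from deeper observations is faster. This was shown by Hall (1982) for an endpoint and by Hall, Nussbaum and Stern (1997) for a curve of known smoothness. Daouia, Florens and Simar (2010) apply extreme-value methods to monotone frontiers.

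Gijbels and Peng (2000) brought the two lines of work together. They allowed an exponent $\alpha(x)>-1$ that varies along the curve, and asked when extrapolation should be preferred to the local maximum. They also proposed to improve the DEA estimator by combining it with a local estimator in two stages. They showed that for $\alpha=0$ this does no harm, but obtained no gain in rate.

In this paper we determine when the rate of the DEA estimator can be improved, and by how much. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with a density $f$ that vanishes above a bounded concave function $g$ and satisfies

$$f(x,g(x)-u)=u^{\alpha(x)}\{p_x(u)+O(u^\beta)\},\qquad u\downarrow0. \tag{1.1}$$

Here $\alpha$ is an unknown Lipschitz function and $p_x$ is an unknown polynomial of degree less than $\beta$, which need only be measurable in $x$. The exponent $\beta$ and bounds on the constants are known. For each $f$ and each interior point $x_0$ we define a rate $\delta_n$ and prove the following.

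* No estimator or confidence interval can improve on $\delta_n$ locally at $f$ (Theorem 3.2).
* A two-stage estimator comes with a confidence interval that is valid over the whole model. Its length is $O(\delta_n)$ at every concave $g$ if $\alpha$ is constant. The same holds for varying $\alpha$ if $g$ is strictly concave of finite order at $x_0$ (Theorem 3.3).
* Without either restriction, $\delta_n$ is attained up to a power of $\log n$ (Theorem 4.1). In this generality a logarithmic factor cannot be avoided.
* The DEA estimator attains $\delta_n$ if $\alpha^*<1$ and loses a power of $n$ if $\alpha^*>1$ (Theorem 5.1). The exponent $\alpha^*$ equals $\alpha(x_0)$ unless $g$ is affine on a segment through $x_0$.

For example, let $g$ have a negative definite Hessian at $x_0$ and let $\alpha=\alpha(x_0)>1$. The DEA rate is $n^{-1/(d/2+1+\alpha)}$, and the optimal rate is $n^{-1/(d/2+\kappa(\alpha))}$, where

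$$\kappa(\alpha)=\begin{cases}1+\alpha&\text{if }\alpha\le1,\\ 2+(\alpha-1)/(1+\beta)&\text{if }\alpha\ge1.\end{cases}$$

For large $\beta$ this is close to $n^{-2/(d+4)}$, however fast the density vanishes. The same procedure finds the appropriate rate at kinks, on ridges and on facets. To our knowledge, no estimator was known to be optimal at each concave frontier under (1.1), even for $d=1$.

Optimality at each individual function is the criterion of Cai, Low and Xia (2013) and Cai and Low (2015), who treat univariate Gaussian regression. For Gaussian noise, Dümbgen (2003) and, in several dimensions, Datta, Mukherjee and Sen (2024) construct adaptive bands by multiscale testing, the latter with windows parallel to the axes. Our setting has two further difficulties. The shape and orientation of the window must be learned without a logarithmic cost. Also, the extrapolation is valid only on windows where the frontier is already known to be nearly flat. We use the DEA estimator to certify this flatness.

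Several tools are borrowed. The comparison of caps with symmetric regions is familiar from Bárány and Larman (1988), and centred caps from Caffarelli (1992). Our windows resemble the supports of shearlets (Guo and Labate, 2007). Our estimating function is orthogonal to high order to its nuisance parameter, in the sense of Mackey, Syrgkanis and Zadik (2018). The perturbation in the lower bound is of the type used by Hall and Welsh (1984).

Section 2 defines the rates and the estimators. Section 3 contains the main results, Section 4 treats flat boundaries of varying sharpness, and Section 5 compares the estimators.

## 2 Definition of the estimators

Fix $L\ge4$ and $\beta\in[1/L,L]$. Let $D\subset\mathbb R^d$ be a known open convex set of diameter at most $L$ that contains the ball of radius $1/L$ around $x_0$. Positive constants $c$ and $C$ depend only on $d$ and $L$ and may change from line to line. A subscript such as $\varepsilon$ indicates further dependence. We write $a\asymp b$ for $cb\le a\le Cb$ and $|S|$ for the volume of $S$. The sample size always exceeds some $n_0(d,L)$.

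Let $\mathcal F(\beta,L)$ be the class of densities $f$ on $D\times\mathbb R$ that satisfy the following.

**Condition A.**

A1. $f(x,y)=0$ for $y>g(x)$, where $g$ is concave and $|g|\le L$.

A2. The function $\alpha:D\to[-1+1/L,L]$ is Lipschitz with constant $L$.

A3. For $x\in D$ and $0<u\le1/L$,
$$f(x,g(x)-u)=u^{\alpha(x)}\{p_x(u)+r_x(u)\},\qquad |r_x(u)|\le Lu^\beta .$$
Here $p_x$ is a polynomial of degree less than $\beta$, its coefficients are measurable in $x$ and bounded by $L$, and $p_x(0)\ge1/L$.

In particular, there is a $u_0=u_0(L)>0$ such that $f(x,g(x)-u)\asymp u^{\alpha(x)}$ for $0<u\le u_0$. Also, $g$ is Lipschitz with constant $2L/\rho$ at distance at least $\rho$ from $\partial D$.

**Remark 1.** The model of Gijbels and Peng (2000), with uniform constants, satisfies A3 with $\beta=\min\{1,\inf_x\beta(x)\}$. If $f(x,g(x)-u)/u^{\alpha(x)}$ is positive and smooth in $u$, uniformly in $x$, then A3 holds for every $\beta$ with a suitable $L$.

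### 2.1 The rates

For $\delta\ge0$ put $t=t(\delta)=\delta^{1/(1+\beta)}$ and

$$H_\alpha(\delta)=\int_0^{t}\min(1,\delta/u)^2u^\alpha\,du .$$

This measures the information about a displacement $\delta$ of an endpoint. For fixed $\alpha$ and $\delta\to0$ it is of order $\delta^{\kappa(\alpha)}$, with an extra factor $\log(1/\delta)$ if $\alpha=1$. We use three properties:

$$\lambda^cH_\alpha(\delta)\le H_\alpha(\lambda\delta)\le\lambda^{1+\alpha}H_\alpha(\delta)\qquad(\lambda\ge1), \tag{2.1}$$

$$\delta^{1+\alpha}\le(1+\alpha)H_\alpha(\delta)\le Ct^{1+\alpha}(\delta/t)^{1/(2L)}\le C\delta^{1/(2L)}\qquad(\delta\le1), \tag{2.2}$$

$$H_\alpha(\delta)\asymp H_{\alpha'}(\delta)\qquad(\delta\le1,\ |\alpha-\alpha'|\log(1/\delta)\le C). \tag{2.3}$$

The upper bound in (2.1) follows by substitution. For the lower bound, note that

$$\delta H_\alpha'(\delta)=2\delta^2\int_{\min(\delta,t)}^tu^{\alpha-2}du+\frac{\min(1,\delta/t)^2\,t^{1+\alpha}}{1+\beta}.$$

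The first term is at least $cH_\alpha(\delta)$ if $t\ge2\delta$, and the second is if $t<2\delta$. The upper bound in (2.2) uses $\min(1,z)^2\le z^{1/(2L)}$. The remaining claims follow from $H_\alpha(\delta)=\delta^{1+\alpha}/(1+\alpha)+\delta^2\int_\delta^tu^{\alpha-2}du$.

Let $\mathcal L(\delta)$ be the set of affine functions $\ell$ with $\ell(x_0)=g(x_0)-\delta$. Each of them cuts a cap from the support. Define

$$I(\delta)=\inf_{\ell\in\mathcal L(\delta)}\int_DH_{\alpha(x)}\big((g-\ell)_+(x)\big)dx,\qquad I^\circ(\delta)=\inf_{\ell\in\mathcal L(\delta)}\int_D(g-\ell)_+(x)^{1+\alpha(x)}dx,$$

and, for real $n$,

$$\delta_n=\sup\{\delta:nI(\delta)\le1\},\qquad \delta_n^\circ=\sup\{\delta:nI^\circ(\delta)\le1\}.$$

The local shape of $g$ enters through

$$\Gamma_x(v)=2g(x)-g(x+v)-g(x-v),\qquad U(\delta)=\big|\{v:x_0\pm v\in D,\ \Gamma_{x_0}(v)\le\delta\}\big|.$$

The function $\Gamma_x$ is even and convex and vanishes at 0. Hence $U(\lambda\delta)\le\lambda^dU(\delta)$ for $\lambda\ge1$. The same holds if $v$ is restricted to a symmetric convex set.

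We also use the classical fact that a bounded open convex set $S$ with centroid $z$ satisfies

$$-(S-z)/d\subset S-z. \tag{2.4}$$

It implies that a nonnegative concave function on $S$ is at most $d+1$ times its value at $z$.

**Lemma 2.1.**

(i) *For $\lambda\ge1$, $I(\lambda\delta)\ge\lambda^cI(\delta)$ and $I^\circ(\lambda\delta)\ge\lambda^cI^\circ(\delta)$.*

(ii) *If $\ell\in\mathcal L(\delta)$, $0<\eta\le1$ and $g-\ell\ge\eta$ somewhere, then $g-\ell\ge\eta/4$ on a set of volume $c\eta^d$.*

(iii) *Every $\ell\in\mathcal L(\delta)$ has $g-\ell\ge\delta/2$ on a subset of $\{x_0+v:\Gamma_{x_0}(v)\le\delta\}$ of volume at least $U(\delta)/2$.*

(iv) *For some $\ell\in\mathcal L(\delta)$ the set $S=\{g>\ell\}$ has centroid $x_0$. Then $g-\ell\le(d+1)\delta$, and $\Gamma_{x_0}\le\delta$ on $(S-x_0)/(2d)$. In particular $|S|\le CU(\delta)$.*

*Proof.* (i) Let $\ell_0\ge g$ be a supporting affine function at $x_0$. If $\ell\in\mathcal L(\lambda\delta)$, then $\ell'=\ell/\lambda+(1-1/\lambda)\ell_0$ lies in $\mathcal L(\delta)$ and $g-\ell'\le(g-\ell)/\lambda$. Apply (2.1).

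(ii) Let $x'$ be midway between $x_0$ and the given point. Then $(g-\ell)(x')\ge\eta/2$, and $g$ is $C$-Lipschitz near $x'$. Take a half-ball of radius $c\eta$ around $x'$ on which $\ell\le\ell(x')$.

(iii) If $\Gamma_{x_0}(v)\le\delta$, the values of $g-\ell$ at $x_0+v$ and $x_0-v$ sum to at least $\delta$.

(iv) On $\mathcal L(\delta)$, the integral $\int_D(g-\ell)_+$ is a convex and coercive function of the slope. The set $\{g=\ell\}\subset\partial S$ is null, so the gradient is $-\int_S(x-x_0)dx$. It vanishes at a minimizer. Now (2.4) gives the bound on $g-\ell$. For $v\in(S-x_0)/(2d)$ it also gives $x_0\pm2v\in S$, so that $\Gamma_{x_0}(v)\le\Gamma_{x_0}(2v)/2\le\delta$. □

By (ii), a cap for which either integral is $O(1/n)$ has height at most $n^{-c}$. Together with the choice $\ell=\ell_0-\delta$, this shows that $n^{-C}\le\delta_n,\delta_n^\circ\le n^{-c}$. By (i), $\delta_{n/N}\le N^C\delta_n$ for $N\ge1$.

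The rates take a simple form under the following condition.

**Condition B.** Either $\alpha$ is constant, or $\Gamma_{x_0}(v)\ge|v|^L/L$ whenever $x_0\pm v\in D$.

Indeed, (iii), (iv) and (2.3) then give, for $\delta\le c$,

$$I(\delta)\asymp U(\delta)H_{\alpha(x_0)}(\delta),\qquad I^\circ(\delta)\asymp U(\delta)\,\delta^{1+\alpha(x_0)}. \tag{2.5}$$

### 2.2 The first stage

The first stage computes the DEA estimator and Pickands' (1975) estimator. Let $\hat g_{\rm DEA}(x)$ be the largest $y$ such that $(x,y)$ lies in the convex hull of the data, or $-\infty$ if there is none. It is concave and never exceeds $g$.

Let $D_j$ be the set of points of $D$ at distance at least $j/\log^2n$ from $\partial D$. Partition $\mathbb R^d$ into cubes of side $h=n^{-1/(2d+2)}$, and put $m=\lceil nh^{d+1/(2L)}\rceil$. In a cube that meets $D_1$, let $Z_k$ be the $k$th largest response from the first half of the sample. On that cube define

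$$\hat\alpha=-1+\Big(\log_2\frac{Z_{2m}-Z_{4m}}{Z_m-Z_{2m}}\Big)^{-1},$$

truncated to $[-1+1/L,L]$ and set to $L$ if undefined. Put $\hat\rho=\infty$ if $\hat\alpha$ varies by at most $1/\log n$ on $D_1$, and $\hat\rho=1/\log n$ otherwise.

### 2.3 The second stage

The second stage looks for the largest window around a point $x\in D_2$ on which the data are compatible with a flat boundary. A number $N\in[1,\log^2n]$ sets the confidence level. The constants $K,\Lambda,C_2,C_3$ below depend only on $d$ and $L$ and are fixed in Section 3.3.

A *level* is a power of two $\delta\in[n^{-4L},1/\log n]$. With $a=\hat\alpha(x)$, put

$$\hat H=\hat H(\delta)=H_a(\delta),\qquad \tau=\{(1+a)\hat H\}^{1/(1+a)}.$$

By (2.2), $\tau\ge\delta$, and $\tau/t\to0$ uniformly over the levels.

Fix a smooth nondecreasing function $\xi$ that equals 0 on $(0,1]$ and 1 on $[2,\infty)$. Let

$$\zeta(s)=\xi\Big(\frac{s}{\Lambda\tau}\Big)\xi\Big(\frac ts\Big),\qquad \Pi(z)=\prod_{j\in\mathbb Z,\ 0\le j<\beta}(z+j)^K .$$

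For $x'\in D_1$ define

$$k_{x'}(s)=\delta s^{-2-\hat\alpha(x')}\,\Pi\Big(s\frac d{ds}\Big)\big\{s^{\hat\alpha(x')}\zeta(s)\big\},\qquad \psi_{x'}(u)=\int_{\max(u,0)}^\infty k_{x'}(s)\,ds .$$

A sum of values of $\psi$ is thus a weighted combination of exceedance counts at depths between $\Lambda\tau$ and $t$.

Let $\mathcal A$ be the set of lower triangular $d\times d$ matrices $A$ in which each $A_{ii}$ is a power of two and each $A_{ij}$ is an integer multiple of $A_{ii}$. Let $Q=[-1,1]^d$ and

$$\Omega=\{v:x\pm v\in D_1,\ |v|\le\hat\rho\}.$$

A *candidate* at level $\delta$ is a pair $(A,\ell)$, with $A\in\mathcal A$ and $\ell$ affine, such that

$$AQ\subset\Omega,\qquad N\le n\hat H\det A<2N,$$

and the coefficients of $z\mapsto\ell(x+Az)$ are integer multiples of $\delta$. Its *window* is $x+AQ$. Its *cells* are the images of the $8^d$ cubes of side $1/4$ that partition $Q$. A candidate is *accepted* if it passes two tests.

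T1. $|\hat g_{\rm DEA}-\ell|\le(d+3)\tau$ at the centre and at the vertices of the window.

T2. $|T_E|\le C_2N$ for every cell $E$, where
$$T_E=\sum_{i>n/2}\mathbf 1\{X_i\in E\}\,\psi_{X_i}\big(\ell(X_i)-Y_i\big).$$

Let $\hat\delta$ be the smallest level with an accepted candidate, and let $(A,\ell)$ be the first such candidate in a fixed enumeration. The two-stage estimator and its interval are

$$\hat g_n(x)=\ell(x),\qquad J_n(x)=[\hat g_n(x)-C_3\hat\delta,\ \hat g_n(x)+C_3\hat\delta].$$

If nothing is accepted, take $\hat g_n(x)=0$ and $J_n(x)=[-L,L]$.

## 3 Main results

### 3.1 Rate of convergence of the DEA estimator

The first theorem is a consequence of a known inequality for convex hulls. We need it for comparison.

**Theorem 3.1.** *For every $\varepsilon>0$, all $n\ge n_\varepsilon$ and all $f\in\mathcal F(\beta,L)$,*

$$P\{c_\varepsilon\delta_n^\circ\le g(x_0)-\hat g_{\rm DEA}(x_0)\le C_\varepsilon\delta_n^\circ\}\ge1-\varepsilon .$$

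**Proof of Theorem 3.1.** Let $\lambda\ge2$. By Lemma 2.1(i) and (ii), some $\ell\in\mathcal L(\delta_n^\circ/\lambda)$ cuts off a cap of height at most $u_0$ and probability at most $C\lambda^{-c}/n$. If this cap contains no observation, then $\hat g_{\rm DEA}\le\ell$. This proves the lower bound.

For the upper bound we use the main result of Hayakawa, Lyons and Oberhauser (2023). If every closed half-space of $\mathbb R^k$ containing $z$ has probability at least $\pi$, then $z$ lies in the convex hull of $\lceil(3k+1)/\pi\rceil$ independent observations with probability at least $1/2$.

Take $z=(x_0,g(x_0)-\lambda\delta_n^\circ)$, with $n$ so large that $\lambda\delta_n^\circ\le u_0/4$. A lower or vertical half-space through $z$ contains all points of depth between $u_0/2$ and $u_0$ over a half-ball of radius $c$. It therefore has probability at least $c$. By Lemma 2.1(ii), so does an upper half-space whose cap has height above $u_0$. Any other upper half-space through $z$ has probability at least $cI^\circ(\lambda\delta_n^\circ)\ge c\lambda^c/n$. Splitting the sample into blocks, we find that $z$ lies outside the hull with probability at most $2\exp\{-c\min(\lambda^c,n)\}$. □

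### 3.2 A lower bound at each density

**Theorem 3.2.** *Let $0<\varepsilon<1/3$, $n\ge n_\varepsilon$ and $f\in\mathcal F(\beta,L/2)$. There is an $f'\in\mathcal F(\beta,L)$, with the same function $\alpha$ and a boundary $g'$, such that $g'(x_0)=g(x_0)-c_\varepsilon\delta_n$ and the laws of the two samples are within $\varepsilon$ in total variation. Consequently:*

(i) *every estimator has error at least $c_\varepsilon\delta_n/2$ with probability at least $(1-\varepsilon)/2$, under $f$ or under $f'$;*

(ii) *every interval with coverage at least $1-\varepsilon$ on $\mathcal F(\beta,L)$ has length at least $c_\varepsilon\delta_n$ with probability at least $1-3\varepsilon$ under $f$ itself.*

**Remark 2.** Monotonicity does not change these rates. Suppose that $g$ is nondecreasing, and strictly increasing at $x_0$ in each coordinate. A plane that cuts off a cap of small enough height then has positive slopes. So, for large $n$, Theorem 3.1 holds for the monotone version of the DEA estimator, and $g'$ in Theorem 3.2 is nondecreasing.

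**Proof of Theorem 3.2.** We first show that for every concave $g'$ with $\sup|g-g'|\le c$ there is an $f'\in\mathcal F(\beta,L)$ with boundary $g'$, the same $\alpha$, and

$$\int(\sqrt f-\sqrt{f'})^2\le C\int_DH_{\alpha(x)}(|g-g'|(x))\,dx. \tag{3.1}$$

Fix $x$ and omit it from the notation. Put $e=g-g'$ and $s=g'-y$, so that the depth below $g$ is $s+e$. For a large constant $b$ define

$$\tilde f=\begin{cases}0&\text{if }s\le0,\\ s^\alpha p(s)&\text{if }0<s\le b|e|,\\ s^\alpha\{p(s)+r(s+e)\}&\text{if }b|e|<s\le b\,t(|e|),\\ f&\text{if }s>b\,t(|e|).\end{cases}$$

This is nonnegative when $\sup|e|$ is small. In the last range, for $s\le1/L$,

$$\tilde f/s^\alpha=p(s)+r(s+e)+O(|e|/s),\qquad |e|/s\le s^\beta/b .$$

In the last two ranges, $|r(s+e)|\le(L/2)(1+1/b)^\beta s^\beta$. For large $b$, the remainder in A3 is therefore at most $0.9Ls^\beta$.

Both $f$ and $\tilde f$ give mass $O(|e|^{1+\alpha})$ to $\{s\le b|e|\}$. In the third range, $\tilde f/f=1+O(|e|/s)$. By (2.1),

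$$\int(\sqrt f-\sqrt{\tilde f})^2dy\le C|e|^{1+\alpha}+Ce^2\int_{|e|}^{b\,t(|e|)}s^{\alpha-2}ds\le CH_\alpha(b^{1+\beta}|e|)\le CH_\alpha(|e|).$$

Let $f'=\tilde f/Z$, where $Z=\iint\tilde f$. We have $|\sqrt Z-1|\le\|\sqrt f-\sqrt{\tilde f}\|_2$. So normalization at most doubles this distance, and $0.9\le Z\le1.1$ when $\sup|e|$ is small. Hence $f'\in\mathcal F(\beta,L)$ and (3.1) holds.

By Lemma 2.1(i), for small $c_\varepsilon$ there is an $\ell\in\mathcal L(c_\varepsilon\delta_n)$ for which $g'=\min(g,\ell)$ makes the right side of (3.1) at most $\varepsilon^2/n$. By Lemma 2.1(ii), $\sup|g-g'|\le n^{-c}$. The total variation distance between the samples is at most $\sqrt n\,\|\sqrt f-\sqrt{f'}\|_2\le\varepsilon$. Claim (i) is the usual two-point bound. For (ii), the interval contains both $g(x_0)$ and $g'(x_0)$ with probability at least $1-3\varepsilon$ under $f$. □

### 3.3 Rate of convergence of the two-stage estimator

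**Theorem 3.3.** *Let $1\le N\le\log^2n$. For every $f\in\mathcal F(\beta,L)$,*

$$P\{g(x_0)\in J_n(x_0)\}\ge1-Ce^{-cN}.$$

*If Condition B also holds, then*

$$P\{|J_n(x_0)|\le C\delta_{n/N}\}\ge1-Ce^{-cN}.$$

**Remark 3.** A fixed confidence level requires only a fixed $N$, and then $\delta_{n/N}\le N^C\delta_n$. So under Condition B the bound of Theorem 3.2 is attained up to a constant. The constant is uniform in $g$ and $\alpha$, also near the critical value $\alpha=1$. For fixed $d$, Lemma 3.3 and T1 leave only polynomially many candidates to examine.

**Remark 4.** For point estimation under Condition B, $\beta$ need not be known. Compute the intervals for $\beta_j=1/L+j/\log n\le L$, with $L(L+2)$ in place of $L$ and $N=C\log\log n$. Take a point in the last nonempty intersection of the first few of them. With probability tending to one, all intervals with $\beta_j\le\beta$ cover $g(x_0)$, and the point lies in the last of these. For $\delta\ge n^{-C}$, a change of $1/\log n$ in $\beta$ changes $H_\alpha(\delta)$ by a bounded factor. By (2.5) the error is $O_P(\delta_{n/\log\log n})$. This is the method of Lepski (1990).

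We need three lemmas. The first concerns Pickands' estimator.

**Lemma 3.1.** *For some $c_0>0$, the event $\mathcal E=\{\sup_{D_1}|\hat\alpha-\alpha|\le n^{-c_0}\}$ has probability at least $1-\exp(-n^c)$.*

*Proof.* Consider a cube that meets $D_1$, and let $\bar g$ and $\bar\alpha$ be the values at its centre. On the cube, $|g-\bar g|\le Ch\log^2n$ and $|\alpha-\bar\alpha|\le Ch$. For $h^{3/5}\le u\le u_0$, the probability that $X$ is in the cube and $Y>\bar g-u$ is therefore

$$\mu u^{1+\bar\alpha}\{1+O(h^{1/3}+u^{1/L})\},\qquad\text{with }\mu\asymp h^d .$$

For $j=1,2,4$, let $u_j$ solve $\lfloor n/2\rfloor\mu u_j^{1+\bar\alpha}=jm$. Then $ch^{1/2}\le u_j\le n^{-c}$, and $m\ge n^{1/2}$. Apply Chernoff's bound to the numbers of exceedances at $u_j(1\pm n^{-c'})$, with $c'$ small. Outside an event of probability $\exp(-n^c)$, we get $\bar g-Z_{jm}=u_j\{1+O(n^{-c'})\}$ in every cube. Since $(u_4-u_2)/(u_2-u_1)=2^{1/(1+\bar\alpha)}$, the claim follows. □

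Fix $K=\lceil4L/c_0\rceil$. From now on we condition on the first half of the sample and assume that $\mathcal E$ holds. Then $|\alpha-a|\le C/\log n$ on $x+\Omega$. On this set, $u^{\alpha}\asymp u^a$ for $n^{-4L}\le u\le1$.

The second lemma shows that $\psi$ detects a displacement $e$ of the boundary.

**Lemma 3.2.** *Let $C_1\ge1$ be a constant and let $\Lambda$ be large enough in terms of $C_1$, $d$ and $L$. Let $x'\in x+\Omega$, and write $\psi=\psi_{x'}$ and $\varphi(u)=f(x',g(x')-u)$. At every level $|\psi|\le C$, and for $|e|\le C_1\tau$,*

$$\int_0^\infty\psi(u-e)^2\varphi(u)\,du\le C\hat H,\qquad \int_0^\infty\psi(u-e)\varphi(u)\,du=\Big\{\vartheta\,\frac e\delta+O(1)\Big\}\hat H,$$

*where $c\le\vartheta=\vartheta(x',e,\delta)\le C$.*

*Proof.* Write $\alpha$, $\hat\alpha$ and $k$ for the quantities at $x'$. We have $|k(s)|\le C\delta s^{-2}\mathbf 1\{\Lambda\tau\le s\le t\}$. If $\Lambda\ge2C_1$, it follows that $|\psi|\le C$ and

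$$|\psi(u-e)|\le C\min(1,\delta/u)\,\mathbf 1\{u\le2t\}\qquad(u>0).$$

With (2.1) and (2.3), this gives the first bound.

The second integral equals $\int k(s)F(s+e)\,ds$, where $F(s)=\int_0^s\varphi$. Let $p_j$ be the coefficients of $p_{x'}$. On the support of $k$,

$$F(s+e)=\sum_{0\le j<\beta}p_j\Big\{\frac{s^{1+\alpha+j}}{1+\alpha+j}+e\,s^{\alpha+j}\Big\}+O\big(e^2s^{\alpha-1}+s^{1+\alpha+\beta}\big). \tag{3.2}$$

Integration by parts gives, for every real $\gamma$,

$$\int k(s)s^{1+\gamma}ds=\delta\,\Pi(\hat\alpha-\gamma)\int\zeta(s)s^{\gamma-1}ds. \tag{3.3}$$

Put $G=\delta^2\int\zeta(s)s^{\alpha-2}ds$. Since $t\ge8\Lambda\tau$ for large $n$, we have $G\asymp\delta^2\int_{\Lambda\tau}^ts^{\alpha-2}ds$, with constants free of $\Lambda$. We integrate the terms of (3.2) against $k$.

* For $\gamma=\alpha+j$ with $0\le j<\beta$, we have $|\Pi(\hat\alpha-\gamma)|\le Cn^{-c_0K}\le C\delta$. So (3.3) is $O(G)$. This covers every term of the sum except $p_0es^\alpha$.
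* That term has $\gamma=\alpha-1$. It contributes $p_0\Pi(1+\hat\alpha-\alpha)Ge/\delta$, and $p_0\Pi(1+\hat\alpha-\alpha)\asymp1$.
* The first remainder contributes at most $C(C_1/\Lambda)G|e|/\delta$, because $|e|/s\le C_1/\Lambda$. For large $\Lambda$ this is at most half the size of the preceding term.
* The second remainder contributes $O(G)$, because $s^{1+\beta}\le\delta$.

It remains to prove that $G\asymp\hat H$. For this we may replace $\alpha$ by $a$, and then $G\le\hat H$ is clear. Put $\sigma=\tau/\delta\ge1$, so that $\hat H\asymp(\delta\sigma)^{1+a}$. The part of the integral $\hat H$ over $u\le\Lambda\tau$ is

$$\delta^{1+a}\Big\{\frac1{1+a}+\int_1^{\Lambda\sigma}v^{a-2}dv\Big\}\le C\delta^{1+a}\sigma^{\max(a,0)}\le C\sigma^{-1/L}\hat H .$$

If $\sigma$ exceeds a suitable constant, this is at most $\hat H/2$, and so $G\ge c\hat H$. Otherwise the range $[\Lambda\tau,2\Lambda\tau]$ alone contributes at least $c\delta^{1+a}\ge c\hat H$. □

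The third lemma says that $\mathcal A$ contains windows of every shape, but few of each.

**Lemma 3.3.** *Let $M$ be a symmetric convex body and let $w$ be a power of two.*

(i) *If $w\le c|M|$, there is an $A\in\mathcal A$ with $\det A=w$ and $2AQ\subset M$.*

(ii) *At most $C(|M|/w)^C$ matrices $A\in\mathcal A$ have $\det A=w$ and $AQ\subset M$.*

*Proof.* Let $\mathbb B$ be the unit ball. By John's theorem and the Cholesky factorization, $T\mathbb B\subset M\subset\sqrt d\,T\mathbb B$ for a lower triangular $T$ with positive diagonal. The matrix $B=T^{-1}A$ is lower triangular, and

$$A_{ij}=T_{ii}B_{ij}+\sum_{l<i}T_{il}B_{lj}. \tag{3.4}$$

(i) Choose powers of two $A_{ii}\le T_{ii}/(2d^2)$ with product $w$. Going down each column, let $A_{ij}$ be the multiple of $A_{ii}$ nearest to the sum in (3.4). Then $|B_{ij}|\le1/(2d^2)$ for all $i,j$, so $2BQ\subset\mathbb B$.

(ii) Here $|B_{ij}|\le\sqrt d$ and $\prod_iB_{ii}\ge cw/|M|$. So $cw/|M|\le A_{ii}/T_{ii}\le\sqrt d$, which leaves at most $C|M|/w$ values for each $A_{ii}$. By (3.4), each $A_{ij}$ has at most $C|M|/w$ possible values once the diagonal and the entries above $A_{ij}$ are fixed. □

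For $x\in D_2$ define

$$M(\delta)=\{v\in\Omega:\Gamma_x(v)\le\delta\},\qquad V(\delta)=|M(\delta)|.$$

The function $V$ is nondecreasing and $V(\lambda\delta)\le\lambda^dV(\delta)$, so it is continuous. Also $c(\delta/\log^2n)^d\le V(\delta)\le C$ for $\delta\le1$. Let $\delta^*$ and $\Delta$ solve

$$nV(\delta^*)\hat H(\delta^*)=N,\qquad nV(\Delta)\Delta^{1+a}=N .$$

By (2.2), both lie between $n^{-3L}$ and $n^{-c}$.

**Proposition 3.1.** *Let $f\in\mathcal F(\beta,L)$ and $x\in D_2$. On $\mathcal E$, with conditional probability at least $1-Ce^{-cN}$, we have $g(x)\in J_n(x)$ and $|J_n(x)|\le C\delta^*$.*

*Proof.* Let $\ell_0\ge g$ be a supporting affine function at $x$. Then $0\le\ell_0-g\le\eta$ on $x+M(\eta)$.

We begin with a bound for the DEA estimator. Suppose that $2AQ\subset M(\eta)$, $n^{-4L}\le u\le u_0$ and $nu^{1+a}\det A\ge cN$. Consider the $2^d$ corner sets $x+A\{z:1\le\pm z_i\le2\text{ for all }i\}$. With probability at least $1-2^de^{-cN}$, each contains an $X_i$ with $i>n/2$ and $g(X_i)-Y_i\le u$. The convex hull of these $X_i$ contains $x+AQ$. In that event,

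$$\ell_0-\eta-u\le\hat g_{\rm DEA}\le\ell_0\qquad\text{on }x+AQ. \tag{3.5}$$

*Step 1: T1 makes Lemma 3.2 applicable.* Apply Lemma 3.3(i) to $M(\Delta)$, and then (3.5) with $\eta=u=\Delta$. With probability at least $1-Ce^{-cN}$,

$$g(x)-\hat g_{\rm DEA}(x)\le2\Delta. \tag{3.6}$$

Assume (3.6). Let a candidate at any level pass T1, and put $e=g-\ell$. Since $e$ is concave and $g\ge\hat g_{\rm DEA}$, we have $e\ge-(d+3)\tau$ on the whole window. Also $e(x)\le2\Delta+(d+3)\tau$. Hence $AQ\subset M(C\Delta+C\tau)$. If $\Delta\ge\tau$, this gives

$$\frac N{n\hat H}\le\det A\le CV(\Delta)=\frac{CN}{n\Delta^{1+a}} .$$

So $\Delta\le C\tau$ in every case. Since $e(x+v)\le2e(x)-e(x-v)$, we obtain

$$|e|\le C_1\tau\qquad\text{on the window}, \tag{3.7}$$

for a constant $C_1\ge d+3$ that does not depend on $\Lambda$. Fix $\Lambda$ by Lemma 3.2.

For any candidate that satisfies (3.7), each $T_E$ is a sum of independent terms bounded by $C$. Its variance is at most $Cn\hat H\det A\le CN$.

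*Step 2: a candidate is accepted at a level of order $\delta^*$.* Let $\bar\delta$ be the smallest level above $C_4\delta^*$. By (2.1), $nV(\bar\delta)\hat H(\bar\delta)\ge C_4^cN$. For large $C_4$, Lemma 3.3(i) therefore gives an $A\in\mathcal A$ with the determinant required at level $\bar\delta$ and with $2AQ\subset M(\bar\delta)$.

Round the coefficients of $\ell_0$ to obtain a candidate with $|\ell-\ell_0|\le(d+1)\bar\delta/2$ on the window. By (3.5) with $\eta=\bar\delta$ and $u=\tau$, it passes T1 with probability at least $1-Ce^{-cN}$. On its window $|g-\ell|\le(d+3)\bar\delta/2$, so by Lemma 3.2 each $T_E$ has mean $O(N)$. For large $C_2$, Bernstein's inequality shows that it passes T2 with probability at least $1-Ce^{-cN}$. Then $\hat\delta\le\bar\delta\le C\delta^*$.

*Step 3: no inaccurate candidate is accepted up to that level.* For a candidate at a level $\delta\le\bar\delta$, let $S$ be the maximum of $|e|$ on the half window $x+AQ/2$. Take $C_3$ to be a power of two. For $R=C_3,2C_3,4C_3,\dots$, call the candidate *$R$-bad* if it satisfies (3.7) and $R\delta<S\le2R\delta$. Given the first half of the sample, the set of $R$-bad candidates is not random.

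We first count them. Since $\Gamma_x\le4S$ on $AQ/2$, the set $AQ$ lies in $2M(8R\bar\delta)$. This body has volume at most $CR^dV(\delta^*)$. On the other hand, by (2.1),

$$\det A\ge\frac N{n\hat H(\delta)}\ge c\,(\bar\delta/\delta)^c\,V(\delta^*).$$

So at most $C\log(2R)$ levels occur, and by Lemma 3.3(ii) each has at most $CR^C$ windows. Each window has at most $CR^{d+1}$ planes with $S\le2R\delta$. In total there are at most $CR^C$ $R$-bad candidates, a bound that does not involve $n$.

Next we show that on some cell either $e\ge S/3$ throughout or $e\le-S/3$ throughout. Use the coordinates $z\in Q$.

* Suppose that $e(z)\le-S/3$ for some $z\in Q/2$. A supergradient at $z$ gives an orthant with vertex $z$ on which $e\le-S/3$. This orthant contains a subcube of $Q$ of side $1/2$.
* Otherwise $e>-S/3$ on $Q/2$, and $e(z)=S$ for some $z\in Q/2$. By concavity, $e\ge S/3$ on $(z+Q/2)/2$, again a cube of side $1/2$.

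Every subcube of $Q$ of side $1/2$ contains a cell $E$.

By Lemma 3.2, the mean of this $T_E$ is at least $(cR-C)N$ in absolute value. For large $C_3$ it exceeds $C_2N+cRN$. By Bernstein's inequality, an $R$-bad candidate passes T2 with probability at most $e^{-cRN}$. The probability that any bad candidate passes is therefore at most

$$\sum_RCR^Ce^{-cRN}\le Ce^{-cN}.$$

Outside the exceptional events of the three steps, the selected candidate has level $\hat\delta\le\bar\delta$, satisfies (3.7) and is not bad. Hence $|g(x)-\ell(x)|\le S\le C_3\hat\delta$. □

**Proof of Theorem 3.3.** The coverage follows from Lemma 3.1 and Proposition 3.1. Now assume Condition B and $\mathcal E$. If $\alpha$ is constant, then $\hat\rho=\infty$. In the other case, $\Gamma_{x_0}(v)\le\delta^*$ implies $|v|\le n^{-c}\le\hat\rho$. In both cases, every $v$ counted in $U(\delta^*)$ has $v/2\in M(\delta^*)$. By (2.3) and (2.5),

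$$I(\delta^*)\le CV(\delta^*)\hat H(\delta^*)=CN/n .$$

Lemma 2.1(i) gives $\delta^*\le C\delta_{n/N}$. □

## 4 Flat boundaries of varying sharpness

When Condition B fails, the boundary can be flat over a region on which $\alpha$ varies. Constant returns to scale give an example, since $g$ is then linear along rays. The best information about $g(x_0)$ may then come from distant places where the boundary is sharper. Concavity carries that information to $x_0$.

Compute $J_n(x)$ with $N=\log^2n$ at all points of $D_2\cap n^{-4L}\mathbb Z^d$. Call a concave function $\tilde g:D\to[-L,L]$ *feasible* if $\tilde g(x)\in J_n(x)$ at all these points. Let $J_n^*$ be the interval of values $\tilde g(x_0)$ of feasible functions.

**Theorem 4.1.** *For every $f\in\mathcal F(\beta,L)$, with probability at least $1-1/n$,*

$$g(x_0)\in J_n^*\qquad\text{and}\qquad|J_n^*|\le\delta_n(\log n)^C .$$

**Remark 5.** Some logarithmic factor is necessary. Take $D=(-1,1)$, $x_0=0$, $g=0$ and $\alpha(x)=(1-|x|)/2$. Every $\ell\in\mathcal L(\delta)$ has $g-\ell\ge\delta$ on one half of $D$. Hence $I(\delta)\asymp\delta/\log(1/\delta)$ and $\delta_n\asymp n^{-1}\log n$. For $g'(x)=\eta(1-|x|)$, the right side of (3.1) is $O(\eta/\log^2(1/\eta))$. So every interval with uniform coverage needs length of order at least $n^{-1}\log^2n$. We do not determine the best power of $\log n$.

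**Proof of Theorem 4.1.** By a union bound, with probability at least $1-1/n$ the event $\mathcal E$ holds and the conclusion of Proposition 3.1 holds at all grid points. We work on this event. Then $g$ is feasible.

For $x\in D_3$ let

$$V_x(\delta)=\big|\{v:|v|\le\log^{-2}n,\ \Gamma_x(v)\le\delta\}\big|,$$

and let $\omega(x)$ solve $nV_x(\omega)H_{\alpha(x)}(\omega)=\log^2n$. Then $n^{-3L}\le\omega(x)\le n^{-c}$. Moving $x$ to the nearest grid point changes $\Gamma_x(v)$, and the value of any feasible function, by $O(n^{-4L}\log^2n)$. By (2.1) and (2.3), $\delta^*\le C\omega(x)$ at that grid point. Hence, for a constant $C_5\ge1$, every feasible $\tilde g$ satisfies

$$|\tilde g-g|\le C_5\,\omega\qquad\text{on }D_3. \tag{4.1}$$

Put $\theta=1/\log n$ and $\delta=\delta_n(\log n)^b$, with $b$ a large constant. We claim that

$$\text{for every }\ell\in\mathcal L(\delta)\text{ there is an }x\in D_3\text{ with }(g-\ell)(x)>C_5\,\omega(x). \tag{4.2}$$

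If $g-\ell>1$ at some point, take $x$ midway between that point and $x_0$. Otherwise, cut $\{g>\ell\}$ into $O(\log^{2d}n)$ open convex pieces of diameter at most $\log^{-2}n$, up to a null set. By Lemma 2.1(i), $nI(\delta)\ge c(\log n)^{cb}$. For large $b$, some piece $S$, with $\eta=\sup_S(g-\ell)$, therefore has

$$n|S|\sup_{x'\in S}H_{\alpha(x')}(\eta)\ge\log^3n .$$

By (2.2), $\eta\ge n^{-3L}$. Let $z$ be the centroid of $S$, and put $x=(1-\theta)z+\theta x_0\in D_3$. By (2.4) and concavity, $\eta'=(g-\ell)(x)\ge c\eta$. For the same reasons, $g>\ell$ at $x\pm v$ for all $v\in(S-z)/(2d)$. Thus $V_x(2\eta')\ge c|S|$. Since $x$ is within $C\theta$ of every point of $S$, (2.1) and (2.3) give

$$nV_x(2\eta')H_{\alpha(x)}(2\eta')\ge c\log^3n .$$

Multiplying the argument of $V_xH_{\alpha(x)}$ by $\lambda\ge1$ multiplies its value by at most $\lambda^C$. So $\eta'/\omega(x)\ge c(\log n)^c$, which proves (4.2).

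Let $\tilde g$ be feasible. If $\tilde g(x_0)\le g(x_0)-\delta$, then $\tilde g\le\ell$ for some $\ell\in\mathcal L(\delta)$. This contradicts (4.1) and (4.2).

For the upper bound, let $\ell_0$ support $g$ at $x_0$. The function $q=\ell_0-g$ is convex and nonnegative, and $q(x_0)=0$. Apply (4.2) to $\ell_0-\delta$. We get an $x_1\in D_3$ with $q(x_1)+C_5\omega(x_1)<\delta$. Put $x_2=(1-\theta)x_1+\theta x_0$. If $\Gamma_{x_1}(v)\le\omega(x_1)$, then

$$\Gamma_{x_2}((1-\theta)v)\le q(x_1+v)+q(x_1-v)\le3\delta .$$

So $V_{x_2}(3\delta)\ge cV_{x_1}(\omega(x_1))$, and (2.1) and (2.3) give $\omega(x_2)\le C\delta$. By (4.1), the concave function $\tilde g-\ell_0$ is at least $-\delta$ at $x_1$ and at most $C\delta$ at $x_2$. It is therefore at most $C\delta/\theta$ at $x_0$. □

## 5 Comparison of the estimators

We now fix $f\in\mathcal F(\beta,L)$ and compare $\delta_n^\circ$ with $\delta_n$. In this section constants may depend on $f$.

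Let $\Phi$ be the union of $\{x_0\}$ and all open segments in $D$ that contain $x_0$ and on which $g$ is affine. This is the face of the boundary generated by $x_0$. It is convex, it has $x_0$ in its relative interior, and $g$ agrees on it with every supporting affine function at $x_0$. The *effective exponent* is

$$\alpha^*=\sup_{|\mathbf p|=1}\ \inf\{\alpha(x):x\in\Phi,\ \mathbf p\cdot(x-x_0)\ge0\}.$$

Thus $\alpha^*\le\alpha(x_0)$. It is small when sharp points of the face surround $x_0$.

**Theorem 5.1.** *As $\delta\to0$,*

$$I(\delta)=U(\delta)\,\delta^{\kappa(\alpha^*)+o(1)},\qquad I^\circ(\delta)=U(\delta)\,\delta^{1+\alpha^*+o(1)}. \tag{5.1}$$

*Moreover, as $n\to\infty$:*

(i) *if $\alpha^*<1$, then $\delta_n^\circ\asymp\delta_n$;*

(ii) *if $\alpha^*=1$, then $\delta_n^\circ=n^{o(1)}\delta_n$;*

(iii) *if $\alpha^*>1$, then $\delta_n^\circ\ge n^c\delta_n$ for some $c>0$.*

**Remark 6.** For $\alpha^*<1$ the DEA estimator already attains the lower bound. For $\alpha^*>1$, any point of $J_n^*$ is better by a power of $n$, whatever the concave function $g$. If $U(\delta)\asymp\delta^\nu$, then

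$$\delta_n^\circ=n^{-1/(\nu+1+\alpha^*)+o(1)},\qquad\delta_n=n^{-1/(\nu+\kappa(\alpha^*))+o(1)} .$$

Some values of $\nu$ are as follows.

| Boundary at $x_0$ | $\nu$ |
|---|---|
| negative definite Hessian | $d/2$ |
| homogeneous of degree one, Hessian of rank $d-1$ | $(d-1)/2$ |
| piecewise affine, $x_0$ inside a face of dimension $j$ | $d-j$ |

Under Condition B we have $\alpha^*=\alpha(x_0)$, and by (2.5) the terms $o(1)$ amount to constant factors. The one exception is $\alpha^*=1$, where $\delta_n\asymp(n\log n)^{-1/(\nu+2)}$.

For $d=\beta=1$, $\nu=1/2$ and $\alpha(x_0)>1$ we recover the exponent $2/(4+\alpha(x_0))$ that Gijbels and Peng (2000) give for smooth curves. With $\alpha=4$, the DEA rate is $n^{-2/11}$. The optimal rate is $n^{-1/4}$ for $\beta=1$, and its exponent tends to $2/5$ as $\beta$ grows.

**Proof of Theorem 5.1.** For $u\le1$, both $H_\alpha(u)$ and $u^{1+\alpha}$ decrease in $\alpha$. Fix a small $\varepsilon>0$, and put $\alpha'=\min\{L,\alpha^*+(1+L^2)\varepsilon\}$.

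*Lower bounds in (5.1).* Let $\ell\in\mathcal L(\delta)$ and $e=g-\ell$. Since $e$ is affine on $\Phi$, there is an $x_1\in\Phi$ with $e(x_1)\ge\delta$ and $\alpha(x_1)\le\alpha^*+\varepsilon$. For $x\in D$, at the point $x_1+\varepsilon(x-x_1)$ we have $e\ge\varepsilon e(x)$ and $\alpha\le\alpha'$. A change of variables gives

$$\int_DH_{\alpha(x)}(e_+)\ge c_\varepsilon\int_DH_{\alpha'}(\min(e_+,1)),\qquad\int_De_+^{1+\alpha(x)}\ge c_\varepsilon\int_D\min(e_+,1)^{1+\alpha'}. \tag{5.2}$$

Now apply Lemma 2.1(iii) and let $\varepsilon\to0$.

*Upper bounds in (5.1).* Choose $\mathbf p$ so that the infimum in the definition of $\alpha^*$ exceeds $\alpha^*-\varepsilon$. Since $\Phi$ is convex with $x_0$ in its relative interior, for large $\lambda$ we have

$$\alpha>\alpha^*-2\varepsilon\qquad\text{on }\{x\in\Phi:\mathbf p\cdot(x-x_0)\ge-(d+1)/\lambda\}. \tag{5.3}$$

Take $\ell$ and $S$ from Lemma 2.1(iv). Put $\ell'(x)=\ell(x)-\lambda\delta\,\mathbf p\cdot(x-x_0)$ and $S'=\{g>\ell'\}$. On $S'$,

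$$g-\ell'\le C_\lambda\delta,\qquad g-\ell>-\lambda L\delta,\qquad\mathbf p\cdot(x-x_0)>-(d+1)/\lambda .$$

By concavity, $(S'-x_0)/(1+\lambda L)\subset S-x_0$. So $|S'|\le C_\lambda U(\delta)$.

By (2.4), for $x\in S'$ the point $x^-=x_0-(x-x_0)/\{d(1+\lambda L)\}$ lies in $S$. Hence $g$ is within $C_\lambda\delta$ of an affine function on the segment from $x^-$ to $x$. If such points $x$ converge as $\delta\to0$, then $g$ is affine on the limiting open segment, which therefore lies in $\Phi$. By compactness and (5.3), $\alpha>\alpha^*-3\varepsilon$ on $S'$ for small $\delta$. Using $\ell'$ in the definitions of $I$ and $I^\circ$ completes the proof of (5.1).

*Comparison of the rates.* By Lemma 2.1(ii), for small $\delta$ only caps of height at most 1 matter in either infimum. So (2.2) gives $I\ge cI^\circ$, and Lemma 2.1(i) gives $\delta_n\le C\delta_n^\circ$.

If $\alpha^*<1$, choose $\varepsilon$ so that $\alpha'<1$. Then $H_\alpha(u)\le C(u^{1+\alpha}+u^{1+\alpha'})$ for all $\alpha$ and all $u\le1$. The second inequality in (5.2) yields $I\le CI^\circ$, and (i) follows.

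If $\alpha^*=1$, then $I(\delta)=I^\circ(\delta)\delta^{o(1)}$. Lemma 2.1(i) gives (ii).

If $\alpha^*>1$, then $\kappa(\alpha^*)<1+\alpha^*$. We also have $U(\delta^{1-\varepsilon})\le\delta^{-d\varepsilon}U(\delta)$. So (5.1) gives $I^\circ(\delta^{1-\varepsilon})\le I(\delta)$ for small $\varepsilon$ and $\delta$. Hence $\delta_n^\circ\ge(\delta_n/2)^{1-\varepsilon}$. Since $\delta_n\le n^{-c}$, this proves (iii). □
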